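# A SHARED ACCELERATION DECIDES THE RACE: A SHORT PROOF OF THE SECTOR-LOCALITY THEOREM FOR GROUP COMPOSITION NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

At small logit scale, a normalized quadratic neuron trained on a finite group's multiplication table selects one real Fourier sector. Anonymous (2027) proved that, given at least three nontrivial sectors, independent sector scores predict this selection almost everywhere exactly when the input metric weight is $\omega=2$. Every other weight leaves a positive error floor. We give a short proof of the whole theorem, for both joint and separate normalization. At $\omega=2$, Liouville's formula and a scaling argument show that one sector blows up strictly first. At $\omega\ne2$, logarithmic coordinates give three second-order equations with a common factor, and a Sturm comparison shows that reflecting a losing sector changes the winner. Neither direction uses a classification of critical points, a stable manifold, or the type of a representation.

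## 1 INTRODUCTION

Can the representation that a neuron will learn be found by scoring each candidate separately? Anonymous (2027, Theorem 3.1), which we call *the source*, shows that the answer depends only on the weight $\omega$ of the input layer in the metric. Its proof describes the critical points over real, complex and quaternionic matrix blocks, and then expands the stable manifold of a saddle to fourth order. We replace both steps by elementary inequalities along trajectories.

**Two-bit XOR: a race with positions and velocities.** On $C_2\times C_2$ the potential is $\frac18\sum_{j=1}^3a_jb_jc_j$, with one term for each nonconstant parity. Take equal inputs $a_j=b_j$ and put $\lambda=\omega/2$. After a rescaling of the state and of time, the logarithms $q_j$ of the input masses satisfy

$$q_j''=\rho^{\lambda-1}e^{q_j}\quad(j=1,2,3),\qquad \rho=\sum_{k=1}^3w_ke^{q_k}, \tag{1}$$

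with constants $w_k>0$. The input of a sector sets its position $q_j$, and the output sets its velocity $q_j'$. A sector that is ahead in both position and velocity stays ahead. The same equations hold on an invariant slice for every group with at least three nontrivial sectors.

**The third sector changes the acceleration.** Let sector 1 start slightly ahead of sector 2 but slightly slower. Acceleration grows with position, so a larger common factor $\rho^{\lambda-1}$ helps sector 1. Reversing the velocity of sector 3 changes this factor unless $\lambda=1$. It can therefore reverse a close race while leaving the two rivals' scores unchanged.

Section 3 states the theorem, and Appendices A–C prove it.

## 2 The model and the sector-local rules

Let $G$ be a finite group of order $N\ge2$, and let $P$ subtract the mean of a vector in $\mathbb R^G$. The leading potential of a neuron $X=(a,b,c)\in(\mathbb R^G)^3$ is the trilinear form

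$$f(X)=N^{-2}\sum_{g,h}a(g)\,b(h)\,(Pc)(gh)=N^{-2}\langle a*b,Pc\rangle .$$

**Real sectors.** The group algebra is the orthogonal sum $V_0\oplus V_1\oplus\dots\oplus V_n$ of its minimal two-sided ideals, the *real sectors*. The trivial sector $V_0$ consists of the constants. Write $X_j=(a_j,b_j,c_j)$ for the projection of $X$ onto $V_j^3$. Distinct ideals annihilate each other and each has a unit, so

$$f(X)=\sum_{j=1}^nf(X_j),\qquad f\not\equiv0\ \text{ on }V_j^3\quad(1\le j\le n). \tag{2}$$

In particular, the $j$th block of $\nabla f(X)$ is $\nabla f(X_j)$. We need no other representation theory.

**One flow for both normalizations.** *Separate* normalization puts $a,b,c$ on three unit spheres with metric weights $\lambda,\lambda,1$, where $\lambda>0$. Gradient ascent is then

$$\lambda\dot a=\nabla_af-fa,\qquad \lambda\dot b=\nabla_bf-fb,\qquad \dot c=\nabla_cf-fc. \tag{3}$$

*Joint* normalization puts $(a,b)$ on one unit sphere of weight $\omega$. The input equations become $\omega\dot a=\nabla_af-2fa$ and $\omega\dot b=\nabla_bf-2fb$. Multiplying both inputs by $\sqrt2$ and doubling the speed turns this flow into (3) with $\lambda=\omega/2$. This change preserves normalized volume, selected sectors and the class of rules below.

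We therefore study (3) on either of the manifolds

$$\mathcal M=\{\|a\|=\|b\|=\|c\|=1\},\qquad \mathcal M=\{\|a\|^2+\|b\|^2=2,\ \|c\|=1\},$$

with normalized volume $\mu$. On both, $f$ is nondecreasing along trajectories.

**The selector.** For $1\le j\le n$ define the basin

$$B_j=\{X(0)\in\mathcal M:\ f(X(t))>0\text{ for some }t\ge0,\ \text{ and }\ X(t)-X_j(t)\to0\}.$$

The basins are disjoint. They are open (Lemma A.1) and cover almost all of $\mathcal M$ (Proposition A.3). The *leading selector* $S$ equals $j$ on $B_j$. The source assigns the label $j$ when the trajectory converges to a positive maximum supported in sector $j$. Every such start lies in $B_j$, so its label agrees with $S$.

**Definition 2.1** (Sector-local rules; Anonymous, 2027)**.** Let $\mathfrak m(X)=(\|a_k\|^2,\|b_k\|^2,\|c_k\|^2)_{k=0}^n$ list all sector masses. A *sector-local rule* has the form

$$\sigma(X)=\arg\max_{1\le j\le n}s_j\big(X_j;\mathfrak m(X)\big),$$

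with ties resolved by a fixed priority. The scores $s_j$ are arbitrary and may depend on $G$ and the weight. We write $\mathrm{err}^*(S)$ for the infimum of $\mu(\sigma\ne S)$ over measurable sector-local rules.

## 3 When sector-local ranking is exact

**Theorem 3.1** (Anonymous, 2027, Theorem 3.1)**.** *Let $G$ be a nontrivial finite group with $n$ nontrivial real sectors. Let $S$ be the leading selector for joint normalization with weight $\omega=2\lambda$, or for separate normalization with weight $\lambda$.*

*(i) If $\lambda=1$, a Borel sector-local rule equals $S$ almost everywhere.*

*(ii) If $\lambda\ne1$ and $n\ge3$, there is a nonempty open $U\subset\mathcal M$ such that every sector-local rule differs from $S$ on a set of outer measure at least $\mu(U)$. In particular, $\mathrm{err}^*(S)>0$.*

*Thus for $n\ge3$ the selector has a sector-local representation almost everywhere if and only if $\omega=2$ in the joint case, and if and only if $\lambda=1$ in the separate case. Ordinary normalization, $\omega=1$, falls under (ii).*

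**At $\omega=2$: volume and scaling.** The flow expands volume where $f<0$, which forces almost every trajectory into $\{f>0\}$. After rescaling, such a trajectory consists of independent sector systems, at least one of which blows up. Multiplying a block by $r$ divides its blow-up time by $r$, so ties have measure zero. The first sector to blow up wins (Appendix B).

**At $\omega\ne2$: two comparisons.** Start sectors 1 and 2 of (1) exactly tied. The signs of a $2\times2$ Jacobian show that their acceleration is strictly larger for one sign of the third velocity than for the other. A small gap $y$ between the rivals obeys $y''=Wy$ to first order, where $W$ is that same acceleration. Sturm comparison then gives an initial gap that opens in opposite directions in the two cases (Appendix C).

Table 1: What each step requires. Appendix numbers in the middle column refer to the source.

| step | source | this proof |
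|---|---|---|
| invariant slice | Fourier blocks and primitive idempotents (A.2, B.7, C.2) | a maximizer of $f$ in each sector |
| open basins | sharp inequality over $\mathbb R,\mathbb C,\mathbb H$, local maxima, Morse–Bott collars (A.3, A.5, A.7, D.4) | one differential inequality |
| $\omega=2$ | all critical points, analytic convergence, saddle avoidance, flat stratum, blow-up rates (A.4, B.2–B.5, C.7) | Liouville's formula and scaling |
| $\omega\ne2$ | stable manifold, fourth-order coefficient, exit estimate, planar phase portrait (B.7, C.3–C.5) | four signs and a Sturm comparison |

## 4 Related Work

**The source.** To our knowledge, the source contains the only earlier proof of Theorem 3.1. We keep its clock rule, its restriction to three sectors with equal inputs, its reflection and its pairing argument. Our rescaling is, up to constants, the lift in its Appendix H.3, which it uses to design an approximate rule. The new steps are the second-order form (1) with its comparison argument, and the direct proofs that the basins are open and that the first clock is finite and unique.

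**Clocks and convergence.** Removing a common radial term by a time change is classical in competition models (Hofbauer, 2002). Zhao et al. (2026) select features by earliest blow-up. Yarotsky et al. (2026) use almost surely finite and distinct clocks for scalar sectors. He et al. (2026) study almost-sure convergence to one representation under separate normalization by saddle avoidance. Proposition A.3 follows that route, with the unstable direction from Appendix A.4 of the source.

**Classical tools.** Lemma A.2 is a volume argument in the style of Poincaré recurrence. Lemma C.2 uses the Kamke–Müller comparison principle, with the usual sign change that makes a competitive pair cooperative (Smith, 1995). Lemma C.3 is a form of Sturm comparison for principal solutions (Hartman, 1964, Chapter XI). The slice is built from variational singular vectors of a tensor (Lim, 2005). We prove each of these in the form needed.

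## 5 Limitations

*Scope.* We reprove Theorem 3.1 only. The source's description of the rank-one maxima and its results on exact cross entropy are separate statements, and its landscape analysis also serves those.

*The floor.* As in the source, the floor has no explicit value, and the case $n=2$, $\omega\ne2$ is not decided.

## 6 Conclusion

The exponent $\lambda-1$ in (1) explains the theorem. When it vanishes, the sectors evolve independently. Otherwise its sign determines which way a third sector tips a close race. The group enters only through (2) and $V_0\ne0$, so the proof applies to any trilinear form with such a splitting.

## REPRODUCIBILITY STATEMENT

The proofs use no numerical or symbolic computation and no result of the source. Beyond textbook facts, two published theorems are invoked, both stated in Appendix A.3. They show that the selector exists almost everywhere at every weight. The proofs of (i) and (ii) do not depend on them.

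## AI USE STATEMENT

An AI system developed the proof and wrote this paper. The proof has not been formally verified.

## A THE LEADING FLOW AT EVERY WEIGHT

### A.1 The basins are open

**Lemma A.1.** *Each $B_j$ is open in $\mathcal M$.*

*Proof.* Put $Y=X-X_j$ and $|(a,b,c)|^2=\lambda\|a\|^2+\lambda\|b\|^2+\|c\|^2$. Since $f$ is cubic, there is $L>0$ with $3f(Y)\le L|Y|\,\|Y\|^2$ for all $Y$. By (2), (3) and Euler's identity,

$$\tfrac12\tfrac{d}{dt}|Y|^2=3f(Y)-f(X)\|Y\|^2\le-\big(f(X)-L|Y|\big)\|Y\|^2 .$$

In the open set $O_j=\{f(X)>L|Y|\}$, the norm $|Y|$ does not increase, so the margin $f(X)-L|Y|$ does not decrease. A trajectory that enters $O_j$ therefore stays there, and $Y\to0$ exponentially. Conversely, every trajectory from $B_j$ enters $O_j$. So $B_j$ is the union of the preimages of $O_j$ under the flow maps, and is open. □

### A.2 The potential becomes positive

**Lemma A.2.** *Almost every trajectory reaches $\{f>0\}$.*

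*Proof.* In the variable of each sphere factor, $f$ is a homogeneous polynomial of degree one or two. It is harmonic because it is affine in each coordinate. Hence it is an eigenfunction of that sphere's Laplacian, with negative eigenvalue. The divergence of (3) on $\mathcal M$ is a positive combination of these Laplacians of $f$, so it equals $-\kappa f$ for a constant $\kappa>0$.

Let $\varphi_t$ be the flow, and let $K$ be the closed set of starts with $f\circ\varphi_t\le0$ for all $t\ge0$. Since $\varphi_1K\subset K$, Liouville's formula gives

$$\mu(K)\ge\mu(\varphi_1K)=\int_K\exp\Big(-\kappa\int_0^1f(\varphi_tX)\,dt\Big)\,d\mu(X).$$

The integrand exceeds one at every $X\in K$ with $f(X)\neq0$. The set $\{f=0\}$ is null, because $f$ is a nonzero analytic function on the connected manifold $\mathcal M$. Hence $\mu(K)=0$. □

Along any trajectory that reaches $\{f>0\}$, define

$$H(t)=\exp\int_0^tf(X(s))\,ds,\qquad \xi(t)=\int_0^t\frac{ds}{H(s)}. \tag{4}$$

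Since $f$ is nondecreasing, $H\to\infty$ exponentially and $\xi$ increases to a finite limit $\xi_*$. From now on a prime denotes $d/d\xi=H\,d/dt$.

### A.3 The selector exists almost everywhere

This subsection is not used in Appendices B and C. It relies on two general theorems.

- Every gradient trajectory of an analytic function on a compact analytic Riemannian manifold converges to a critical point (Łojasiewicz, 1984).
- For a $C^1$ self-map of a manifold with everywhere invertible differential, the following set is null: the points whose iterates converge to a fixed point where the differential has an eigenvalue of modulus greater than one (Lee et al., 2019, Theorem 2).

**Proposition A.3.** *Almost every trajectory converges to a point with $f>0$ that is supported in one nontrivial sector.*

*Proof.* By the first theorem and Lemma A.2, almost every trajectory converges to a critical point $X$ with $E=f(X)>0$. There $\nabla f(X)=EX$. So the trivial block vanishes, the three layers have a common mass $m_j$ in sector $j$, and $f(X_j)=Em_j$.

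Suppose $m_i,m_j>0$ with $i\ne j$. Multiply $X_i$ by $\sqrt{1+\tau/m_i}$ and $X_j$ by $\sqrt{1-\tau/m_j}$. This curve stays in $\mathcal M$, and along it the second derivative of $f$ at $\tau=0$ is $\frac34E(m_i^{-1}+m_j^{-1})>0$. Thus $D\varphi_1(X)=\exp(\operatorname{Hess}f(X))$ has an eigenvalue greater than one. By the second theorem, only a null set of starts has such a limit. □

## B THE POSITIVE DIRECTION AT $\lambda=1$

*Proof of Theorem 3.1(i).* Let $T(X_j)\in(0,\infty]$ be the forward lifetime of the solution of $Z'=\nabla f(Z)$ that starts at $X_j$. Lifetimes are lower semicontinuous, so the scores $s_j=1/T(X_j)$ define a Borel sector-local rule.

*Finite ties are null.* The field is homogeneous quadratic, so $T(rX_i)=T(X_i)/r$ for $r>0$. For $i\ne j$ and fixed $X_j$, each ray in $V_i^3$ therefore contains at most one point with $T(X_i)=T(X_j)<\infty$. By polar coordinates and Fubini, these ties are Lebesgue null in the variables $(X_1,\dots,X_n)$. Under $\mu$ these variables have a density, because discarding $V_0$ removes at least one coordinate from each sphere. So the ties are $\mu$-null.

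*The first clock wins.* By Lemma A.2, almost every start has no finite tie and reaches $\{f>0\}$. Fix such a start and put $Z=HX$. At $\lambda=1$, equations (3) and (4) give

$$Z'=H^2\nabla f(X)=\nabla f(Z).$$

By (2), the blocks of $Z$ evolve independently and the trivial block is constant. They all exist on $[0,\xi_*)$, and $\|Z\|\to\infty$ as $\xi\to\xi_*$. Hence $\xi_*$ is the smallest lifetime, and exactly one sector $j$ attains it. Every other block $Z_k$ stays bounded up to $\xi_*$, so $X_k=Z_k/H\to0$. The start lies in $B_j$, and the rule selects $j$. □

## C THE NEGATIVE DIRECTION AT $\lambda\ne1$

Assume $n\ge3$ and $\lambda\ne1$. Let $\mathcal R(a,b,c)=(a,b,c-2c_3)$ reflect the output block of sector 3. We will find a start $X\in B_1$ with $\mathcal RX\in B_2$.

Each comparison below uses the following fact, in which inequalities are entrywise.

**(P)** *If $z''=Mz+g$, where the matrix $M$ and the vector $g$ are continuous and nonnegative, and if $z(0),z'(0)\ge0$, then $z\ge0$. Consequently $z''\ge g$.*

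Indeed, $z$ is the limit of the Picard iterates of $z(\xi)=z(0)+\xi z'(0)+\int_0^\xi(\xi-s)(Mz+g)(s)\,ds$ started from zero, and all of them are nonnegative.

### C.1 Three sectors in logarithmic coordinates

For $j=1,2,3$, let $(u_j,v_j,e_j)$ maximize $f$ over triples of unit vectors in $V_j$. By (2) the maximum $\gamma_j$ is positive, and the Lagrange conditions give $\nabla f(u_j,v_j,e_j)=\gamma_j(u_j,v_j,e_j)$. Fix a unit vector $e_0\in V_0$ and consider the *slice*

$$a=\sum_{j=1}^3\alpha_ju_j,\quad b=\sum_{j=1}^3\alpha_jv_j,\quad c=\sum_{j=0}^3\beta_je_j,\qquad \alpha_j>0,\quad \sum\alpha_j^2=\sum\beta_j^2=1.$$

It lies in both versions of $\mathcal M$ and is invariant. On it $f=\sum_{j=1}^3\gamma_j\alpha_j^2\beta_j$, and (3) reads

$$\lambda\dot\alpha_j=(\gamma_j\beta_j-f)\alpha_j,\qquad \dot\beta_j=\gamma_j\alpha_j^2-f\beta_j,\qquad \dot\beta_0=-f\beta_0. \tag{5}$$

For a start in the slice with $f>0$, put $w_j=\lambda/(2\gamma_j^2)$ and define $q_j$ by $w_je^{q_j}=H^{2/\lambda}\alpha_j^2$. Then $\rho=\sum w_je^{q_j}=H^{2/\lambda}$, and (5) gives

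$$q_j'=\frac{2\gamma_j}{\lambda}H\beta_j,\qquad q_j''=\frac{H^2\alpha_j^2}{w_j}=\rho^{\lambda-1}e^{q_j}.$$

This is (1). As $\xi\to\xi_*$ we have $\rho\to\infty$, so $[0,\xi_*)$ is the maximal forward interval of this solution.

Conversely, any data $q(0),q'(0)$ with $\rho(0)=1$ and $q'(0)$ small come from a start in the slice. Take $\alpha_j^2=w_je^{q_j(0)}$ and $\beta_j=\lambda q_j'(0)/(2\gamma_j)$, and let $\beta_0\ge0$ complete the unit norm. At this start

$$f=\frac\lambda2\sum_{j=1}^3\alpha_j^2\,q_j'(0). \tag{6}$$

The reflection $\mathcal R$ reverses $q_3'(0)$ and fixes the other five data.

### C.2 A sector that leads both others wins

Subtracting two equations of (1) gives

$$(q_i-q_j)''=W_{ij}\,(q_i-q_j),\qquad W_{ij}=\rho^{\lambda-1}\int_0^1e^{sq_i+(1-s)q_j}\,ds>0. \tag{7}$$

Say that $i$ *leads* $j$ when $q_i>q_j$ and $q_i'>q_j'$. By (P) and (7), a lead is never lost.

**Lemma C.1.** *If a start in the slice has $f>0$, and sector $i$ leads both others at some time $\xi_0$, then the start lies in $B_i$.*

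*Proof.* After $\xi_0$ the coordinate $q_i$ is the largest, so $\rho\to\infty$ forces $q_i\to\infty$. For $j\ne i$ put $\delta=q_i-q_j$ and $\eta=1-e^{-\delta(\xi_0)}>0$. After $\xi_0$,

$$\delta''=(1-e^{-\delta})\,q_i''\ge\eta\,q_i''.$$

So $\delta-\eta q_i$ is convex on the bounded interval $[\xi_0,\xi_*)$, hence bounded below. Therefore $\delta\to\infty$ and $\alpha_j^2=(w_j/w_i)e^{-\delta}\alpha_i^2\to0$. In (5), the forcing of $\beta_j$ now tends to zero, while the damping $f$ is at least its positive initial value. Hence $\beta_j\to0$, and likewise $\beta_0\to0$. □

### C.3 The reflection orders the rivals' accelerations

Choose $q_1(0)=q_2(0)>q_3(0)$ with $\rho(0)=1$ and $w_3e^{q_3(0)}<\frac12$. Put $\varsigma=\operatorname{sign}(\lambda-1)$, fix a small $\nu>0$, and define two starts, labelled $+$ and $-$, by

$$q_1'(0)=q_2'(0)=2\nu,\qquad q_3'(0)=\pm\varsigma\nu .$$

They are exchanged by $\mathcal R$. At both, sectors 1 and 2 lead sector 3, and $f>0$ by (6).

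By (7) the rivals stay tied. Write $p^\pm$ for their common coordinate, $\xi^\pm$ for the two finite lifetimes, and $W^\pm=(p^\pm)''$ for the two values of $W_{12}$. Since the rivals stay ahead of sector 3 and $\rho\to\infty$, we have $p^\pm\to\infty$ as $\xi\to\xi^\pm$.

**Lemma C.2.** *We have $\xi^+\le\xi^-$, $W^+>W^-$ on $(0,\xi^+)$, and $\int_0^{\xi^+}W^+=\infty$.*

*Proof.* In the variables $p$ and $r=\varsigma q_3$, both solutions obey

$$p''=\rho^{\lambda-1}e^p,\qquad r''=\varsigma\rho^{\lambda-1}e^{\varsigma r},\qquad \rho=(w_1+w_2)e^p+w_3e^{\varsigma r}.$$

With $\theta=w_3e^{\varsigma r}/\rho\in(0,1)$, the Jacobian of the right-hand sides is

$$\rho^{\lambda-1}\begin{pmatrix}e^p\,[1+(\lambda-1)(1-\theta)]&e^p\,|\lambda-1|\,\theta\\[2pt] e^{\varsigma r}\,|\lambda-1|\,(1-\theta)&e^{\varsigma r}\,[1+(\lambda-1)\theta]\end{pmatrix}.$$

Because $\lambda>0$ and $\lambda\ne1$, all four entries are positive on the whole plane.

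While both solutions exist, $d=(p^+-p^-,\,r^+-r^-)$ satisfies $d''=Md$, where $M$ averages this Jacobian over the segment between them. Also $d(0)=0$ and $d'(0)=(0,2\nu)$. By (P), $d''\ge0$, so $d\ge(0,2\nu\xi)$. Hence

$$W^+-W^-=(Md)_1\ge2\nu\xi\,M_{12}>0\qquad(\xi>0).$$

Since $p^+\ge p^-$ and $p^-\to\infty$ at $\xi^-$, we get $\xi^+\le\xi^-$. Finally, $p^+$ is unbounded on a bounded interval, so its positive second derivative $W^+$ is not integrable. □

### C.4 One initial gap opens in opposite directions

Let $y_k^\pm$ solve $y''=W^\pm y$ on $[0,\xi^\pm)$ with $y(0)=1$ and $y'(0)=-k$. These solutions are affine in $k$.

**Lemma C.3.** *There is $k$ such that $y_k^+$ and its derivative are both positive at some time, while $y_k^-$ and its derivative are both negative at some time.*

*Proof.* Let $I$ be the set of $k$ for which $y_k^-$ takes a negative value. This set is open. It contains all large $k$, because the coefficient of $k$ in $y_k^-(\xi)$ is negative for small $\xi>0$. By (P) it contains no $k\le0$. So $k_*=\inf I$ is finite and lies outside $I$, which means $y_{k_*}^-\ge0$.

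At $k=k_*$, the difference $z=y^+-y^-$ satisfies

$$z''=W^+z+(W^+-W^-)\,y^-,\qquad z(0)=z'(0)=0 .$$

By Lemma C.2 the last term is nonnegative on $[0,\xi^+)$ and positive for small $\xi>0$. By (P), $z$ is positive and increasing on $(0,\xi^+)$. Since $y^+\ge z$ and $W^+$ is not integrable,

$$(y^+)'(\xi)=-k_*+\int_0^\xi W^+y^+\longrightarrow+\infty\qquad(\xi\to\xi^+).$$

So $y^+$ and $(y^+)'$ are both positive at some time. This remains true for some $k\in I$ close to $k_*$. For that $k$, the function $y_k^-$ passes from $1$ to a negative value, so at some time it is negative with negative derivative. □

### C.5 Reflected starts and the error floor

*Proof of Theorem 3.1(ii).* Take $k$ from Lemma C.3. Perturb the two starts of Appendix C.3 in the same way, so that

$$q_1(0)-q_2(0)=\varepsilon,\qquad q_1'(0)-q_2'(0)=-k\varepsilon,$$

leaving $\rho(0)$, $q_2'(0)$, $q_3(0)$ and $q_3'(0)$ unchanged. The new starts satisfy $X_\varepsilon^-=\mathcal RX_\varepsilon^+$. For small $\varepsilon>0$, both still have $f>0$, and both rivals still lead sector 3.

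By (7), the function $(q_1-q_2)/\varepsilon$ solves $y''=W_{12}\,y$ with initial data $(1,-k)$. As $\varepsilon\to0$, continuous dependence for (1) gives $W_{12}\to W^\pm$ uniformly on compact subintervals of $[0,\xi^\pm)$. Hence $(q_1-q_2)/\varepsilon\to y_k^\pm$ in $C^1$ on those subintervals. By Lemma C.3, for small $\varepsilon$, sector 1 comes to lead sector 2 from $X^+_\varepsilon$, and sector 2 comes to lead sector 1 from $X^-_\varepsilon$. Lemma C.1 gives

$$X_\varepsilon^+\in B_1,\qquad \mathcal RX_\varepsilon^+\in B_2 .$$

Thus $U=B_1\cap\mathcal RB_2$ is nonempty. It is open in $\mathcal M$ by Lemma A.1, and it is disjoint from $\mathcal RU\subset B_2$.

We finish with the source's pairing argument. Let $\sigma$ be a sector-local rule with error set $D=\{\sigma\ne S\}$. The reflection fixes $X_1$, $X_2$ and $\mathfrak m(X)$, so $\sigma$ ranks sectors 1 and 2 in the same order at $X$ and at $\mathcal RX$. It cannot select 1 at $X$ and 2 at $\mathcal RX$. Hence

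$$U\subset(D\cap U)\cup\mathcal R(D\cap\mathcal RU).$$

The map $\mathcal R$ preserves $\mu$, and $U$ and $\mathcal RU$ are disjoint open sets. The outer measure of $D$ therefore satisfies

$$\mu^*(D)\ge\mu^*(D\cap U)+\mu^*(D\cap\mathcal RU)\ge\mu(U)>0. \qquad\square$$
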